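# Limits of Improved Opponents for Computing Nash Equilibria in Imperfect Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror Ascent against an Improved Opponent (MAIO; Munos et al., 2020) was proposed as a way to turn any policy improvement method into a solver for two-player zero-sum games, with shallower search costing only speed. We show that shallower search can destroy convergence. For every $k$ there is a game with at most $k+1$ moves per player in which MAIO with depth-$k$ search stays almost maximally exploitable forever, for entropy and $\ell_2$ regularization and all learning rates. With learning rates proportional to the improvement, the greedy opponent can fail even when the equilibrium is unique.

We then prove a positive counterpart. Suppose that the equilibrium is unique and that the learning rates follow a geometric schedule that is slow enough for the game. Then search of any depth, including the greedy policy, gives exponential convergence of the last iterate for the follow-the-regularized-leader form of the $\ell_2$ update. If the equilibrium is also fully mixed, the same holds for both mirror ascent updates.

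## 1. Introduction

This paper asks which policy improvement methods can replace the best response when solving a two-player zero-sum imperfect information game (IIG). The question comes from the MAIO algorithm of Munos et al. (2020), in which each player takes a mirror ascent step against an improved version of the other player's policy.

Those authors prove that an energy decreases by an amount governed by the improvement. They deduce convergence when the improved policy is a best response. With $\ell_2$ regularization the rate is exponential, provided the positive reach probabilities of equilibria are bounded away from zero (their condition $\varepsilon>0$). They also assert, as possibly their main contribution, that greedy policies, tree search and other improvement methods give convergence too.

We show that this assertion is false, although our examples contradict none of their numbered theorems. We also identify a setting in which a much stronger statement is true.

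**Literature context:** (i) **Learning against a best response** underlies CFR-BR (Johanson et al., 2012) and exploitability descent (Lockhart et al., 2019). Fasoulakis et al. (2022; 2026) analyze an approximate best response as the intermediate step in matrix games. A depth-limited search, by contrast, need not approximate a best response.

(ii) **Optimistic methods** converge exponentially without best responses. This holds in all games with global Euclidean projections, and under uniqueness with dilated entropy (Wei et al., 2021; Lee et al., 2021). These analyses need the predicted policy to be close to the current one, and so do not apply to a deterministic search.

(iii) **The greedy opponent** was seen to stall in an experiment of Munos et al. (2020, Appendix P.2), which is the closest earlier result. They propose three remedies: entropy regularization, learning rates independent of the improvement, and repeating the greedy step until the improvement is positive.

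(iv) **Uncorrected mistakes off the path of play** are the idea behind self-confirming equilibrium (Fudenberg and Levine, 1993). Our first example uses this idea, although all values in it are computed exactly.

**Our contribution:** We prove three lower bounds and two convergence results.

- Depth-$k$ search can fail almost completely, for all learning rates, in a game where depth $k+1$ is a best response (Theorem 1). The example defeats all three remedies used together. For bounded learning rates it extends, with a smaller exploitability, to mixture and softmax opponents.
- Learning rates proportional to the improvement can fail despite a unique equilibrium (Theorem 2).
- With entropy and square-summable learning rates, the greedy opponent can fail even if it explores and the game satisfies $\varepsilon>0$ (Theorem 3).
- With deterministic improved policies and standard decreasing learning rates, the self-play value converges to the minimax value in every game (Theorem 4).
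- Under uniqueness, search of any depth gives convergence of the policies, at an exponential rate for slow geometric schedules. Some of the updates need a fully mixed equilibrium for this (Theorem 5). With entropy, it suffices that the opponent be deterministic and nowhere worse than the current policy.

**Outline:** Section 2 gives the setting, Section 3 the lower bounds, and Section 4 the convergence results. The longer proofs are in the appendix.

## 2. Sequential imperfect information games

### 2.1. Notations

Games are finite, with perfect recall and payoffs at the leaves. Player 1 maximizes $V(\pi)=V(\pi_1,\pi_2)$ and player 2 minimizes it. We write $V_1=V$, $V_2=-V$, and $V^*$ for the minimax value. The set of information states, or simply states, is $X=X_1\cup X_2$. Action sets may depend on the state.

Let $\mu^\pi(x)$ be the product of the probabilities of the earlier actions of the player who owns $x$, and let $\mu^\pi(x,a)=\mu^\pi(x)\pi(a|x)$. We call the vector $\mu^\pi$ the *plan* of $\pi$. Plans form a polytope whose vertices come from deterministic profiles, and we always average profiles through their plans. We use the distance
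$$d(\pi,\sigma)=\sum_{x,a}|\mu^\pi(x,a)-\mu^\sigma(x,a)|.$$
The equilibrium is *unique* if all equilibria have the same plan, and *fully mixed* if every entry of that plan is positive.

The *improvement* of $\sigma$ over $\pi$ and the *exploitability* of $\pi$ are
$$I(\sigma,\pi)=V(\sigma_1,\pi_2)-V(\pi_1,\sigma_2),\qquad I^*(\pi)=\max_\sigma I(\sigma,\pi).$$
The function $I$ is antisymmetric and affine in each plan.

For $x\in X_i$, let $q^{\pi,\nu}(x,a)$ be the counterfactual value of action $a$ when player $i$ continues with $\pi_i$ against $\nu_{-i}$. It is the sum of the Q-values of the histories in $x$, weighted by the reach probabilities due to chance and $\nu_{-i}$. Set $v^{\pi,\nu}(x)=\langle\pi(x),q^{\pi,\nu}(x)\rangle$. If $N(x,a)$ is the set of the player's next states after $(x,a)$, then
$$q^{\pi,\nu}(x,a)=r^\nu(x,a)+\sum_{x'\in N(x,a)}v^{\pi,\nu}(x'),\tag{1}$$
where $r^\nu$ is affine in the plan of $\nu$. Telescoping (1) gives the usual performance difference identity
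$$V_i(\sigma_i,\nu_{-i})-V_i(\pi_i,\nu_{-i})=\sum_{x\in X_i}\mu^\sigma(x)\langle\sigma(x)-\pi(x),q^{\pi,\nu}(x)\rangle.\tag{2}$$

### 2.2. Mirror Ascent against an Improved Opponent

MAIO starts from the uniform profile $\pi_0$. At iteration $t$ it computes an improved profile $\bar\pi_t$ and chooses a learning rate $\eta_t>0$. Write
$$q_t=q^{\pi_t,\bar\pi_t},\qquad Y_t=\sum_{u<t}\eta_uq_u,\qquad \tau_t=\sum_{u<t}\eta_u.$$
With $P$ the Euclidean projection onto the simplex, we consider three updates.

- **Entropic:** $\pi_t(a|x)\propto\exp Y_t(x,a)$.
- **Projected:** $\pi_{t+1}(x)=P(\pi_t(x)+\eta_tq_t(x))$.
- **Lazy:** $\pi_t(x)=P(Y_t(x))$.

The first two are the mirror ascent updates of Munos et al. The third applies at each state their follow-the-regularized-leader version of the $\ell_2$ update, whose analysis they leave open.

### 2.3. Improved policies

Given $\pi$, define $v^{(0)}=v^{\pi,\pi}$ and, for $j\ge1$,
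$$q^{(j)}(x,a)=r^\pi(x,a)+\sum_{x'\in N(x,a)}v^{(j-1)}(x'),\qquad v^{(j)}(x)=\max_aq^{(j)}(x,a).$$
**Depth-$k$ search** picks one maximizer of $q^{(k)}(x,\cdot)$ at every state. Depth one is the **greedy** policy. If no player moves more than $k$ times, depth $k$ is a best response.

In a perfect information game, $q^{(j)}$ is the ordinary lookahead value $Q^{(j)}$ multiplied by a reach probability. There we let the search maximize $Q^{(k)}$, which also specifies its choice where that probability is zero. All other ties may be broken arbitrarily.

**Definition 1.** Let $\beta\in[0,1]$. A deterministic profile $g$ is a *$\beta$-improvement* of $\pi$ if, at every state with $\mu^g(x)=1$,
$$v^{g,\pi}(x)\ge(1-\beta)v^{\pi,\pi}(x)+\beta\max_aq^{\pi,\pi}(x,a).\tag{3}$$

Summing (3) over each player's first states gives
$$V(g_1,\pi_2)\ge V(\pi)\ge V(\pi_1,g_2),\tag{4}$$
and hence $I(g,\pi)\ge0$. The next lemma is a standard property of lookahead (see Efroni et al., 2018).

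**Lemma 1.** *Search of any depth $k\ge1$ returns a $1$-improvement.*

*Proof.* We have $v^{(1)}\ge v^{(0)}$, so $v^{(j)}$ is nondecreasing in $j$ by induction. Backward induction on states in (1) then gives $v^{g,\pi}(x)\ge q^{(k)}(x,g(x))=v^{(k)}(x)\ge v^{(1)}(x)$. ∎

Our first lower bound also covers randomized rules in perfect information games. Such a rule has *horizon $k$* if at every state
$$\langle\bar\pi(x)-\pi(x),Q^{(j)}(x)\rangle\ge0\quad\text{for some }1\le j\le k.$$
Now suppose a player's only decision is among $m$ actions that end the game, one of which is better than all the others by $1$. The rule has *strength $(m,\alpha)$* if $\bar\pi$ gives that action probability at least $\alpha$ whenever $\pi$ gives it at least $1/m$.

For example, the mixture of Munos et al. (2020, Eq. 10), with weight $\alpha$ on a depth-$k$ search, has horizon $k$ and strength $(m,\alpha)$ for every $m$. The softmax step $\bar\pi\propto\pi\exp(\rho Q^{(1)})$, with $\rho>0$, has horizon one and strength $(2,e^\rho/(1+e^\rho))$.

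## 3. Lower bounds

The following formula is immediate from the three updates.

**Lemma 2.** *Consider a state with $n\ge2$ actions. Suppose that at each iteration $u<t$, the $q_u$-value of one fixed action exceeds the common value of the others by $\Delta_u$. Suppose also that the $\Delta_u$ are all nonnegative or all nonpositive, and put $S=\sum_{u<t}\eta_u\Delta_u$. Then $\pi_t$ gives that action probability $e^S/(e^S+n-1)$ under the entropic update. Under the other two updates it gives probability $1/n+(1-1/n)S$, clipped to $[0,1]$.*

### 3.1. One level of search too few

**Theorem 1.** *Let $k\ge1$ and $\delta\in(0,1/2)$. For each statement below there is a perfect information game, with payoffs in $[0,1]$ and at most $k+1$ moves per player, in which it holds for all three updates.*

*(a) With search of depth at most $k$ and any learning rates, $I^*(\pi_t)\ge1-\delta$ for all $t$.*

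*(b) Let $m\ge2$, $\alpha\in(0,1]$ and $\bar\eta<\infty$ be given before the game is chosen. With any rule of horizon $k$ and strength $(m,\alpha)$, and any learning rates $\eta_t\le\bar\eta$, we have $I^*(\pi_t)\ge\alpha-1/m-\delta$ for all $t$.*

*Proof.* For (a), take $\alpha=1$ and $m\ge2/\delta$. In both cases let $\gamma=\min(\alpha,\delta/2)/(k+1)$, and take an integer $n>1/\gamma$.

Player 1 acts at successive states $x_0,\dots,x_k$. At $x_j$, one action continues, and the other $n-1$ actions stop the game with payoff
$$b_j=1-\alpha+(k+1-j)\gamma.$$
Continuing at $x_k$ leads to player 2's only state $y$, which has $m$ actions. One of them, *defend*, gives payoff $0$. The others give payoff $1$.

Let $p_t=\pi_t(\text{defend}|y)$, and let $w_t$ be the probability that $\bar\pi_{1,t}$ reaches $y$. Lemma 2 applies at $y$ with $\Delta_u=w_u$, so
$$1/m\le p_t\le1/m+\sum_{u<t}\eta_uw_u.\tag{5}$$

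In particular $\bar\pi_t$ defends with probability at least $\alpha$. Against it, reaching $y$ is worth at most $1-\alpha=b_k-\gamma$. Continuing at any $x_j$ is therefore worse than stopping by at least $\gamma$. By Lemma 2, the probability $c_{j,t}$ that $\pi_t$ continues at $x_j$ satisfies
$$c_{j,t}\le\min\{1/n,\ e^{-\gamma\tau_t}/(n-1)\}.$$

A lookahead of depth at most $k$ from $x_0$ still follows $\pi_t$ at $x_k$. It therefore values continuing at $x_0$ at no more than $b_1+1/n<b_0$.

In case (a), the search stops at $x_0$, so $w_t=0$. In case (b), the horizon condition gives $w_t\le c_{0,t}$, whence
$$\sum_t\eta_tw_t\le\frac{e^{\gamma\bar\eta}}{n-1}\int_0^\infty e^{-\gamma s}\,ds.$$
This is at most $\delta/2$ for large $n$.

Finally, always continuing earns $1-p_t$ against $\pi_{2,t}$, while defending concedes at most $b_0$ against $\pi_{1,t}$. Thus $I^*(\pi_t)\ge1-p_t-b_0\ge\alpha-p_t-\delta/2$, and (5) gives both claims. ∎

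The two players' errors sustain each other. Player 1 trains against an opponent who defends, and learns to stop. Player 2 trains against a search that relies on this learned policy, and so is never taught to defend.

**Remark 1.** Take $k=1$ and the entropic update in (a). Then $c_{0,t}>0$, so the greedy improvement is positive at every iteration, and the repeated greedy procedure ends after one step. The three remedies mentioned in the introduction therefore fail even when combined.

**Corollary 1.** *For all $k\ge1$, $\delta\in(0,1/2)$ and $T\ge1$, there is a game with a unique equilibrium and payoffs in $[0,1]$ in which depth-$k$ search gives $I^*(\pi_t)\ge1-\delta$ whenever $\tau_t\le T$, for all three updates. The game tree does not depend on $T$.*

*Proof.* Take the game of (a) with $\delta/2$ in place of $\delta$, and keep only one stopping action at $x_0$. Add an initial chance move. With probability $\xi=\delta/(2T)$ it leads directly to a second history in $y$ with the same payoffs, and otherwise it leads to $x_0$.

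Stopping at $x_0$ and defending is now the only equilibrium plan. As before, $c_{k,t}\le1/n$ and the search stops at $x_0$. Hence $p_t\le1/m+\xi\tau_t$, and the bound $I^*(\pi_t)\ge1-p_t-b_0$ still applies. ∎

### 3.2. Learning rates proportional to the improvement

Munos et al. recommend $\eta_t=I(\bar\pi_t,\pi_t)/(2c)$, for a game-dependent constant $c$. In the next game their $c$ is at least $4$, so the theorem covers this choice.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there is a two-state game with payoffs in $[0,1]$ and a unique equilibrium in which the following holds. With the greedy opponent, any of the three updates, and any rates $\eta_t\le I(\bar\pi_t,\pi_t)$, the improvement is always positive, yet $I^*(\pi_t)\ge1-\delta$ for all $t$.*

*Proof.* Only player 1 moves. At the first state it either stops with payoff $\delta$ or continues. At the second it has $m>1/\delta$ actions, one paying $1$ and the others $0$. Let $c_t$ be the probability of continuing and $p_t$ that of the winning action.

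We show by induction that $p_t<\delta$ and $c_t>0$. Under these conditions the greedy policy stops, and its improvement is $c_t(\delta-p_t)>0$. Both functions of $S$ in Lemma 2 have slope at most $1-1/m$ at the second state, so
$$p_{t+1}\le p_t+(1-1/m)(\delta-p_t)<\delta.$$
The entropic update always has $c_{t+1}>0$. For the other two, $p_{t+1}<\delta$ forces $\tau_{t+1}<2\delta$, and so $c_{t+1}\ge1/2-\delta\tau_{t+1}/2>0$.

It follows that $V(\pi_t)\le\delta$ for all $t$, whereas $V^*=1$. ∎

### 3.3. Exploring opponents

In Theorem 1(a) the improved opponent never visits $y$, so one might hope that exploration repairs MAIO. One might also hope that the condition $\varepsilon>0$ is enough. The next result rules out both.

**Theorem 3.** *For every $H>0$ there is a game with payoffs in $[-16,10]$, in which every positive entry of every equilibrium plan is at least $1/8$, with the following property. Run the entropic update with $\sum_t\eta_t^2\le H$ against*
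$$\bar\pi_t(x)=(1-\xi_t)g_t(x)+\xi_t\,\mathrm{uniform},$$
*where $g_t$ is greedy and the $\xi_t\in[0,1/2]$ are arbitrary. Then $I^*(\pi_t)\ge2$ for all $t$.*

The proof is in Appendix B.

## 4. Convergence against deterministic opponents

### 4.1. The energy

Let $\varphi$ be the negative entropy for the entropic update and $\frac12\|\cdot\|_2^2$ for the lazy update. Let $\varphi^*(Y)=\max_p\{\langle p,Y\rangle-\varphi(p)\}$, the maximum being over the simplex. For these two updates we use the Fenchel coupling of Mertikopoulos and Sandholm (2016),
$$f_t(x,p)=\varphi(p)+\varphi^*(Y_t(x))-\langle p,Y_t(x)\rangle.$$
For the projected update we use half the squared distance. Explicitly,
$$f_t(x,p)=\begin{cases}KL(p,\pi_t(x))&\text{(entropic)},\\ \frac12\|p-\pi_t(x)\|_2^2&\text{(projected)},\\ \frac12\|p-\pi_t(x)\|_2^2+\langle p,\ell_t(x)\rangle&\text{(lazy)}.\end{cases}\tag{6}$$
Here $\ell_t(x)\ge0$ is the vector of multipliers of the nonnegativity constraints in the projection. It vanishes on the support of $\pi_t(x)$.

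Following Munos et al., define the energy
$$J^i_\sigma(t)=\sum_{x\in X_i}\mu^\sigma(x)f_t(x,\sigma(x)),\qquad J_\sigma=J^1_\sigma+J^2_\sigma.$$
We need their energy inequality for arbitrary profiles $\sigma$, and not only for equilibria.

**Lemma 3.** *There are constants $c_0,c_1>0$, depending only on the game, such that for all $\sigma$ and $t$,*
$$J^i_\sigma(t+1)\le J^i_\sigma(t)-\eta_t\big[V_i(\sigma_i,\bar\pi_{-i,t})-V_i(\pi_{i,t},\bar\pi_{-i,t})\big]+\tfrac12c_0\eta_t^2,\tag{7}$$
$$J_\sigma(t+1)\le J_\sigma(t)-\eta_t\big[I(\sigma,\bar\pi_t)+I(\bar\pi_t,\pi_t)\big]+c_0\eta_t^2.\tag{8}$$
*Moreover, $d(\sigma,\pi_t)^2\le c_1J_\sigma(t)$ and $J_{\pi_t}(t)=0$.*

### 4.2. No motion without improvement

With $\bar\pi_t=\pi_t$, the policies can circle an equilibrium while the improvement is zero. The key step of our analysis is that deterministic opponents exclude such motion at every scale.

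**Lemma 4.** *Suppose every $\bar\pi_u$ is deterministic and satisfies $I(\bar\pi_u,\pi_u)\ge0$. For all $W,\rho>0$ there is $\zeta(W,\rho)>0$, depending otherwise only on the game, with the following property. If $\delta>0$, $s<t$,*
$$\tau_t-\tau_s\le W\delta\qquad\text{and}\qquad\sum_{s\le u<t}\big[\eta_uI(\bar\pi_u,\pi_u)+\eta_u^2\big]\le\zeta(W,\rho)\,\delta^2,$$
*then $d(\pi_s,\pi_u)\le\rho\delta$ for $s\le u\le t$.*

The proof uses an earlier iterate as the comparator, as in Shamir and Zhang (2013). Its use of finiteness is in the spirit of the perceptron cycling theorem (Block and Levin, 1970).

*Proof.* Let $M$ be the number of deterministic profiles, and let $L>0$ be a common Lipschitz constant of the maps $I(g,\cdot)$ for $d$. Set
$$r_0=2L\rho,\qquad r_{j+1}=\min\Big\{\frac{r_j}2,\ \frac{r_j^2}{8L^2c_1W}\Big\},\qquad\zeta=\frac{Wr_{M+1}}{1+c_0}.$$
Among the $M+1$ disjoint intervals $(r_{j+1}\delta,r_j\delta]$, $0\le j\le M$, one contains no number $I(g,\pi_s)$ with $g$ deterministic. Fix such a $j$.

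We prove by induction on $v\in[s,t]$ that $d(\pi_s,\pi_v)\le r_j\delta/(2L)$, which is at most $\rho\delta$. For $s\le u<v$, the induction hypothesis gives
$$E_u:=I(\bar\pi_u,\pi_s)-I(\bar\pi_u,\pi_u)\le r_j\delta/2.$$
If $I(\bar\pi_u,\pi_s)\le r_{j+1}\delta$, then $E_u\le r_{j+1}\delta$. Otherwise $I(\bar\pi_u,\pi_s)>r_j\delta$, so $I(\bar\pi_u,\pi_u)>r_j\delta/2\ge E_u$. In both cases
$$E_u\le r_{j+1}\delta+I(\bar\pi_u,\pi_u).$$

Now sum (8) with $\sigma=\pi_s$. Since $J_{\pi_s}(s)=0$ and $I$ is antisymmetric,
$$J_{\pi_s}(v)\le\sum_{s\le u<v}(\eta_uE_u+c_0\eta_u^2)\le\big[Wr_{j+1}+(1+c_0)\zeta\big]\delta^2\le2Wr_{j+1}\delta^2.$$
Therefore $d(\pi_s,\pi_v)^2\le2c_1Wr_{j+1}\delta^2\le r_j^2\delta^2/(4L^2)$. ∎

### 4.3. Convergence of the value

Consider learning rates such that
$$\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty.\tag{9}$$

**Theorem 4.** *In every game and for all three updates, if each $\bar\pi_t$ is a $0$-improvement of $\pi_t$ and (9) holds, then $V(\pi_t)\to V^*$.*

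*Proof.* Fix an equilibrium $\pi^*$. Since $I(\pi^*,\cdot)\ge0$, inequality (8) shows that $J_{\pi^*}$ is bounded and that $\sum_t\eta_tI(\bar\pi_t,\pi_t)<\infty$.

Fix $W\ge1$ and $\rho>0$. For every large $s$ there is $t$ with $W\le\tau_t-\tau_s\le2W$, and Lemma 4 with $\delta=1$ gives $d(\pi_s,\pi_u)\le\rho$ on this window. By (4) and (7) for player 1,
$$\sum_{s\le u<t}\eta_u\big[V^*-V(\pi_u)\big]\le\sum_{s\le u<t}\eta_u\big[V(\pi_1^*,\bar\pi_{2,u})-V(\pi_{1,u},\bar\pi_{2,u})\big]\le C,$$
with $C$ independent of $s$, $W$ and $\rho$. Hence $V(\pi_s)\ge V^*-C/W-O(\rho)$. Player 2 gives the symmetric upper bound, and $W$ and $\rho$ are arbitrary. ∎

So under (9), the limiting self-play value cannot reveal the failure in Theorem 1(a).

### 4.4. Games with a unique equilibrium

Let the equilibrium $\pi^*$ be unique, and write $\mu^*=\mu^{\pi^*}$ and $J=J_{\pi^*}$. Call a state $x$ *essential* if $\mu^*(x)>0$, and an action $a$ at $x$ *essential* if $\mu^*(x,a)>0$. Let $z_t$ be the largest total probability that $\pi_t$ gives to inessential actions at an essential state. If the equilibrium is fully mixed, then $z_t=0$.

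**Assumption 1.** *The equilibrium is unique, and every $\bar\pi_t$ is a $\beta$-improvement of $\pi_t$ for a fixed $\beta>0$. For the entropic update, $\beta=0$ is also allowed.*

By Lemma 1, search of any depth meets the condition on $\bar\pi_t$. The next two lemmas show that inessential actions disappear, and that the energy then contracts.

**Lemma 5.** *Let Assumption 1 hold, with $\sum_t\eta_t^2\le H$. For the entropic update, $z_t\to0$ if $\tau_t\to\infty$. For the lazy update, $z_t=0$ whenever $\tau_t\ge T_0$, where $T_0$ depends only on the game and $H$.*

**Lemma 6.** *Let Assumption 1 hold and let $B\ge1$. There are $W\ge1$, $\theta\in(0,1/2]$ and $\omega\in(0,1]$, depending only on the game, $\beta$ and $B$, with the following property for all three updates. Suppose that $0<\delta\le\sqrt B$ and*
$$J(s)\le\delta^2,\qquad W\delta\le\tau_t-\tau_s\le2W\delta,$$
*and that $\eta_u\le\omega\delta$ and $z_u\le\omega\delta^2$ for $s\le u\le t$. Then $J(u)\le2\delta^2$ throughout the window, and $J(t)\le(1-\theta)\delta^2$.*

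**Theorem 5.** *Let Assumption 1 hold.*

*(a) Under (9), $d(\pi_t,\pi^*)\to0$ for the entropic and lazy updates.*

*(b) For the lazy update there are $\lambda_0,C>0$, depending only on the game and $\beta$, such that for every $\lambda\in(0,\lambda_0]$ the rates $\eta_t=\sqrt\lambda\,(1-\lambda)^t$ give*
$$d(\pi_t,\pi^*)+I^*(\pi_t)\le C\lambda^{-1/2}(1-\lambda)^t\qquad\text{for all }t.$$

*If the equilibrium is fully mixed, both statements hold for all three updates.*

**Remark 2.** The lower bounds show why hypotheses of this kind are needed. By Theorem 1, uniqueness cannot be dropped. By Theorem 3 with $\xi_t=0$, it cannot be weakened to $\varepsilon>0$ in (a). By Theorem 2, rates proportional to the improvement cannot replace the schedules. By Corollary 1, no single $\lambda$ works in all games, even on a fixed tree.

## 5. Conclusion

The depth of search in MAIO does more than trade computation against speed. In general, one missing level can leave the policy almost maximally exploitable under all learning rates. With a unique equilibrium and a slow geometric schedule, one level already gives exponential convergence of the lazy update.

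Three questions remain open. Theorem 5 does not cover the projected update at equilibria that are not fully mixed. The constant $\zeta$ that we obtain is doubly exponentially small in the number of deterministic profiles, and we do not know its best value. Finally, our lower bounds do not cover the extragradient opponent of Munos et al., whose step is weighted by the counterfactual reach probability.

## A. Proof of Lemma 3

Both regularizers are $1$-strongly convex on the simplex for $\|\cdot\|_2$. For the entropic and lazy updates, $\pi_t(x)=\nabla\varphi^*(Y_t(x))$, and therefore
$$0\le\varphi^*(Y_{t+1}(x))-\varphi^*(Y_t(x))-\eta_t\langle\pi_t(x),q_t(x)\rangle\le\tfrac12\eta_t^2\|q_t(x)\|_2^2.\tag{10}$$
This gives
$$f_{t+1}(x,p)\le f_t(x,p)-\eta_t\langle p-\pi_t(x),q_t(x)\rangle+\tfrac12\eta_t^2\|q_t(x)\|_2^2.$$
For the projected update, the same inequality follows because $P$ is nonexpansive. Take $p=\sigma(x)$, multiply by $\mu^\sigma(x)$, sum over $X_i$ and apply (2). This proves (7). Adding the two players' inequalities proves (8).

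Telescoping the products that define the plans gives
$$d(\sigma,\pi_t)\le C\sum_x\mu^\sigma(x)\|\sigma(x)-\pi_t(x)\|_2.$$
By (6) and Pinsker's inequality, $f_t(x,p)\ge\frac12\|p-\pi_t(x)\|_2^2$. Cauchy–Schwarz now yields $d(\sigma,\pi_t)^2\le c_1J_\sigma(t)$. The identity $J_{\pi_t}(t)=0$ follows from (6). ∎

## B. Proof of Theorem 3

**The game.** Player 2 first chooses Left or Right, unobserved. Player 1 then acts at $x_0$, where it either stops with payoff $0$ or moves to one of two states $x_A,x_B$. Each of these has one attack action and $n$ quit actions, with the following payoffs.

| | Left | Right |
|---|---:|---:|
| attack at $x_A$ | $10$ | $-6$ |
| quit at $x_A$ | $-1$ | $-1$ |
| attack at $x_B$ | $-14$ | $2$ |
| quit at $x_B$ | $-16$ | $-16$ |

If Left has probability $p$, the attacks are worth $16p-6$ and $2-16p$. The equilibria are exactly the profiles in which player 1 stops and $p\in[1/8,3/8]$.

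Put $\bar S=H/2+\sqrt H$ and take $n>3e^{16\bar S}$. Let $\bar p_t$ be the probability of Left under $\bar\pi_t$, and let $S_t=\sum_{u<t}\eta_u(\bar p_u-1/4)$.

**We have $S_t\le\bar S$.** For $x\in\{x_A,x_B\}$, the score at $x_0$ of moving to $x$ is
$$\sum_{u<t}\eta_u\langle\pi_u(x),q_u(x)\rangle=\log\sum_ae^{Y_t(x,a)}-\log(n+1)-e_x,$$
where $e_x\ge0$ by Jensen's inequality. The values at $x_A$ have range at most $11$, so Hoeffding's lemma gives $e_{x_A}\le11^2H/8\le16H$. The normalizing sums cancel in the ratio of plan entries, which leaves
$$\log\frac{\mu^{\pi_t}(x_A,\text{attack})}{\mu^{\pi_t}(x_B,\text{attack})}=32S_t-e_{x_A}+e_{x_B}\ge32S_t-16H.$$

Against $\pi_{1,t}$, Left concedes $16[\mu^{\pi_t}(x_A,\text{attack})-\mu^{\pi_t}(x_B,\text{attack})]$ more than Right. So if $S_t>H/2$, the greedy choice is Right. Then $\bar p_t=\xi_t/2\le1/4$ and $S_{t+1}\le S_t$. If instead $S_t\le H/2$, then $S_{t+1}\le H/2+\eta_t\le\bar S$. The bound follows by induction.

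**Player 2 stays uniform.** At $x_A$, the score of the attack minus that of a quit action is $16S_t-\tau_t$. Hence $\pi_t$ attacks there with probability less than $1/3$.

Suppose $\pi_{2,t}$ is uniform. Then the attacks are worth $2$ and $-6$, and both $x_A$ and $x_B$ have negative value under $\pi_t$. The greedy policy therefore stops at $x_0$ and attacks at both later states. By symmetry of the exploration, the two attacks have equal entries in the plan of $\bar\pi_t$. Since $10-14=-6+2$, Left and Right have equal values against $\bar\pi_{1,t}$. Thus $\pi_{2,t+1}$ is uniform too.

Attacking at $x_A$ therefore earns $2$ against every $\pi_{2,t}$. Since $V^*=0$, we get $I^*(\pi_t)\ge2$. ∎

## C. Consequences of uniqueness

Call a profile *essential* if the support of its plan is contained in that of $\mu^*$. Define
$$h(\nu)=\max_{\sigma\text{ essential}}I(\sigma,\nu).$$
Essential plans form a face of the polytope of plans, so the maximum is attained at a deterministic profile. Also $h(\nu)\ge I(\pi^*,\nu)\ge0$. Let $q^{\mathrm{br},\nu}$ denote the best response values, defined by
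$$q^{\mathrm{br},\nu}(x,a)=r^\nu(x,a)+\sum_{x'\in N(x,a)}\max_bq^{\mathrm{br},\nu}(x',b).$$

We use two classical results.

- In a finite matrix game, a pure strategy that earns the value against every optimal strategy of the opponent has positive probability in some optimal strategy (Bohnenblust et al., 1950).
- The distance from a point to the solution set of a fixed feasible finite linear system is at most a constant times the point's largest constraint violation (Hoffman, 1952).

**Lemma 7.** *Suppose the equilibrium is unique.*

*(i) At an essential state, every inessential action is strictly suboptimal for $q^{\mathrm{br},\pi^*}$.*

*(ii) There is $C$ such that $d(\nu,\pi^*)\le Ch(\nu)$ for all $\nu$.*

*Proof.* Apply the first classical result to the normal form of the game. All optimal strategies have the plan $\mu^*$, so every deterministic best response to $\pi^*$ is essential. So is every mixture of such responses. Consequently
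$$I(\sigma,\pi^*)<0\quad\text{for every inessential }\sigma.\tag{11}$$

If (i) failed at $(x,a)$, we could modify $\pi^*$ to play $a$ at $x$ and to continue optimally afterwards. This would be an inessential best response, contradicting (11).

For (ii), suppose $h(\nu)=0$, and let $\nu_s=(1-s)\pi^*+s\nu$. For essential deterministic $\sigma$ we have $I(\sigma,\nu_s)\le0$. By (11), the same holds for the finitely many other deterministic $\sigma$ when $s>0$ is small. Hence $\nu_s$ is an equilibrium, and so $\mu^\nu=\mu^*$. Thus $\mu^*$ is the only plan satisfying $I(\sigma,\cdot)\le0$ for all essential deterministic $\sigma$, and Hoffman's bound gives (ii). ∎

## D. Proof of Lemma 5

Constants in $O(\cdot)$ depend only on the game and $H$. For $t\ge1$, let $\nu_t=\tau_t^{-1}\sum_{u<t}\eta_u\bar\pi_u$. Summing (8) gives $\tau_tI(\sigma,\nu_t)\le J_\sigma(0)+c_0H$ for every $\sigma$. By Lemma 7(ii), $d(\nu_t,\pi^*)=O(1/\tau_t)$.

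Summing (10), and using $\varphi^*(Y)=\max_bY(b)+O(1)$, we get
$$\sum_{u<t}\eta_u\langle\pi_u(x),q_u(x)\rangle=\max_bY_t(x,b)+O(1).$$
Together with (1), this gives
$$Y_t(x,a)=\tau_tr^{\nu_t}(x,a)+\sum_{x'\in N(x,a)}\max_bY_t(x',b)+O(1).$$
We may replace $\nu_t$ by $\pi^*$ at a further cost of $O(1)$. Backward induction then yields $Y_t=\tau_tq^{\mathrm{br},\pi^*}+O(1)$.

By Lemma 7(i), there is $\gamma>0$ such that each inessential action at an essential state trails the highest score by at least $\gamma\tau_t-O(1)$. Its softmax probability therefore tends to zero. Its probability under $P$ is zero as soon as it trails by $1$. ∎

## E. Proof of Lemma 6

Constants in $O(\cdot)$ depend on the game, $\beta$ and $B$, but not on $W$, $\theta$, $\omega$ or $\delta$. We choose $W$ large enough for the steps below, and then set
$$\theta=\min\Big\{\frac12,\ \frac{\zeta(2W,1/W)}3\Big\},\qquad\omega=\min\Big\{\frac{\theta}{2(1+c_0)W},\ \frac1{W^2\sqrt B}\Big\}.$$
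Write $e=\delta/W$. All sums over $u$ run over $s\le u<t$. The hypotheses give
$$(1+c_0)\sum_u\eta_u^2\le\theta\delta^2,\qquad z_u\le\min(e,e^2).$$

By (8), $J(u)\le2\delta^2$ throughout the window. If $\sum_u\eta_uI(\bar\pi_u,\pi_u)\ge2\theta\delta^2$, then (8) also gives $J(t)\le(1-\theta)\delta^2$, and we are done. Otherwise Lemma 4 applies, and
$$d(\pi_s,\pi_u)\le e\qquad(s\le u\le t).\tag{12}$$
We show that in this case the policies are already within $O(e)$ of the equilibrium.

**Step 1: the opponents play every essential action.** At an essential state, $J(u)\le2\delta^2$ implies $\|\pi_u(x)-\pi^*(x)\|_2=O(\delta)$. For the entropic update, it also bounds the probabilities of essential actions below by some $p_B>0$ that depends only on the game and $B$. For the lazy update, it gives $\ell_u(x,a)=O(\delta^2)$ for essential $a$.

By (6), in all three cases $J_\sigma(s)-J_\sigma(t)=O(\delta)$, uniformly over essential $\sigma$. Let $\nu$ be the average of the $\bar\pi_u$ over the window, with weights $\eta_u$. Summing (8) gives $(\tau_t-\tau_s)h(\nu)=O(\delta)$. Lemma 7(ii) then gives $d(\nu,\pi^*)=O(1/W)$.

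The $\bar\pi_u$ are deterministic, so the inessential ones carry a fraction at most $d(\nu,\pi^*)$ of the weight. Those whose plan has entry $1$ at $(x,a)$ carry a fraction at least $\mu^*(x,a)-d(\nu,\pi^*)$. For large $W$, every essential pair $(x,a)$ is therefore reached and played by some essential $\bar\pi_u$ in the window.

**Step 2: essential actions have nearly equal values.** Write $\hat q=q^{\pi^*,\pi_s}$ and $\hat v=v^{\pi^*,\pi_s}$. We prove three claims by backward induction over essential states $x$.

1. The values $\hat q(x,a)$ of essential actions differ by $O(e)$.
2. $v^{\pi_u,\pi_u}(x)=\hat v(x)+O(e)$ for all $u$ in the window.
3. $v^{\bar\pi_u,\pi_u}(x)=\hat v(x)+O(e)$ whenever $\bar\pi_u$ is essential and $\mu^{\bar\pi_u}(x)=1$.

The states that follow an essential action are essential. So (1), (12) and the induction hypothesis give $q^{\pi_u,\pi_u}(x,a)=\hat q(x,a)+O(e)$ for every essential $a$. The same estimate holds for $q^{\bar\pi_u,\pi_u}(x,a)$ if $\bar\pi_u$ is essential and $\mu^{\bar\pi_u}(x,a)=1$.

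Let $a$ minimize and $b$ maximize $\hat q(x,\cdot)$ over essential actions. Choose $u$ for the pair $(x,a)$ by Step 1. Substituting the estimates into (3), and using $z_u\le e$, gives
$$\big[\beta+(1-\beta)\pi_u(b|x)\big]\big[\hat q(x,b)-\hat q(x,a)\big]\le O(e).$$
The first factor is at least $\beta$, and for the entropic update it is at least $p_B$. This proves claim 1. Claims 2 and 3 follow from claim 1, the same estimates, and $z_u\le e$.

**Step 3: the energy is small.** By (2) and claim 1, $I(\sigma,\pi_s)-I(\pi^*,\pi_s)=O(e)$ for every essential $\sigma$. Summing claim 2 with $u=s$ over both players' first states gives $I(\pi^*,\pi_s)=O(e)$. Hence $h(\pi_s)=O(e)$. By Lemma 7(ii) and (12), $d(\pi_t,\pi^*)=O(e)$.

At an essential state,
$$\|\pi_t(x)-\pi^*(x)\|_1\le2d(\pi_t,\pi^*)/\mu^*(x)=O(e).$$
Since $e\le\sqrt B/W$, for large $W$ every essential action satisfies $\pi_t(a|x)\ge\pi^*(a|x)/2$. The multiplier term in (6) then vanishes at $p=\pi^*(x)$. For the entropic update,
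$$KL(\pi^*(x),\pi_t(x))\le\sum_a\frac{(\pi^*(a|x)-\pi_t(a|x))^2}{\pi_t(a|x)}\le O(e^2)+z_t.$$
In all three cases $J(t)=O(\delta^2/W^2)$. For large $W$ this is at most $\delta^2/2\le(1-\theta)\delta^2$. ∎

## F. Proof of Theorem 5

**(a)** By (8) and (9), $J(t)$ converges to some $J_\infty\ge0$. Apply Lemma 6 with $B=1+\sup_tJ(t)$. Suppose $J_\infty>0$, and choose $\delta\le\sqrt B$ with
$$(1-\theta)\delta^2<J_\infty<\delta^2.$$
We have $\eta_t\to0$, and $z_t\to0$ by Lemma 5. So every sufficiently late $s$ starts a window that satisfies the hypotheses of Lemma 6. Then $J(t)\le(1-\theta)\delta^2$ for arbitrarily large $t$, which is a contradiction. Thus $J(t)\to0$, and Lemma 3 gives the claim.

**(b)** As in the analysis of geometric subgradient steps (Goffin, 1977), we compare the error with the sum of the remaining steps. Since $\sum_t\eta_t^2\le1$, we have $J(t)\le B:=1+J(0)+c_0$ for all $t$. Take $W,\theta,\omega$ from Lemma 6 with $4B$ in place of $B$, and take $T_0$ from Lemma 5 with $H=1$. Define
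$$K=\frac{4W}\theta,\qquad\delta_t=\frac{(1-\lambda)^t}{K\sqrt\lambda}.$$
Then $\eta_t=K\lambda\delta_t$ and $\tau_t-\tau_s=K(\delta_s-\delta_t)$.

Choose $\lambda_0\le\min(1/2,\omega/K)$ with $\lambda_0^{-1/2}\ge T_0+2K\sqrt B$. Then $\delta_0\ge\sqrt B$. Let $s_0$ be the last index with $\delta_{s_0}\ge\sqrt B$. We have $\delta_{s_0}\le2\sqrt B$, so $\tau_{s_0}\ge T_0$ and $z_t=0$ from $s_0$ on. Also $J(t)\le\delta_t^2$ for $t\le s_0$.

Suppose $s\ge s_0$ and $J(s)\le\delta_s^2$. The remaining steps sum to $K\delta_s>2W\delta_s$, and each is at most $\omega\delta_s$. So there is $t>s$ with $W\delta_s\le\tau_t-\tau_s\le2W\delta_s$. This implies $\delta_t\ge(1-\theta/2)\delta_s$. Lemma 6 now gives
$$J(t)\le(1-\theta)\delta_s^2\le\delta_t^2,\qquad J(u)\le2\delta_s^2\le4\delta_u^2\quad(s\le u\le t).$$

Repeating the argument from $t$ shows that $J(u)\le4\delta_u^2$ for every $u$. Lemma 3 bounds $d(\pi_u,\pi^*)$ as claimed. The bound on $I^*$ follows because $I^*$ is Lipschitz for $d$ and vanishes at $\pi^*$.

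In both parts, the restriction on the update was used only to control $z_t$ through Lemma 5. If the equilibrium is fully mixed, then $z_t=0$ for all $t$, and both proofs apply to all three updates. ∎
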